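# Tight bounds on the additive gap of the generalized set partitioning problem with convexity constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized set partitioning problem with convexity constraints selects one 0–1 column from each of $p$ blocks and pays linear penalties for the under and over coverage of $m$ rows. We determine, up to an absolute constant, how far its column generation bound can be from the integer optimum when every column has at most $r$ runs of consecutive ones, as in tour scheduling. With unit penalties, $n=\min\{m,p\}\ge2$ and $r\le n$, the worst-case additive gap is $\Theta\big(m\sqrt{r(1+\ln(n/r))}\big)$. For every fixed $r\ge2$, no polynomial-time lower bound has a worst-case error of smaller order than $m\sqrt{r\ln m}$, unless P = NP. For $r\le n$, we also give a randomized column generation method that returns an integer solution and a dual bound whose expected difference is at most a constant times the worst-case gap. On average it solves each pricing problem a number of times polylogarithmic in $m$ and $p$.

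*Keywords:* generalized set partitioning, column generation, integrality gap, tour scheduling, discrepancy

## 1. Introduction

Many master problems ask for one column from each of several blocks, chosen so as to meet a demand as closely as possible. Formally, we are given $m$ rows, a demand $b\in\mathbb Z_+^m$ and disjoint finite nonempty sets $N_1,\dots,N_p$, called blocks. Each $j\in N_k$ has a cost $c_j\in\mathbb R$ and a column $a_j\in\{0,1\}^m$. Let $A$ be the matrix of all columns, and let the under and over coverage costs satisfy $\underline c+\overline c\ge0$. The problem is

$$
\begin{aligned}
\min\quad & c^\top x+\underline c^\top z+\overline c^\top t &&(1)\\
\text{s.t.}\quad & Ax+z-t=b &&(2)\\
& \textstyle\sum_{j\in N_k}x_j=1\qquad k=1,\dots,p &&(3)\\
& z,t\ge0,\quad x\text{ binary}. &&(4)
\end{aligned}
$$

We write $z_{IP}$ for its value and $z_{LP}$ for the value of its linear relaxation.

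Pan et al. (2019) approximate $z_{LP}$ by a dual ascent heuristic inside column generation. Their experiments show a fast initial decrease of the gaps. They give no bound on the number of iterations, and they leave integer solutions to future work. This raises three questions. How good is the bound $z_{LP}$? Can a substantially better one be computed efficiently? How much pricing is needed to reach its worst-case accuracy?

We answer them in terms of one structural parameter. A *run* of a column is a maximal interval of consecutive ones, and we assume that every column has at most $r\ge1$ runs. Every instance satisfies this with $r=\lceil m/2\rceil$. In multi-activity tour scheduling, a block is an employee and a column is a schedule. If the rows are sorted by activity and then by time, $r$ is at most the largest number of uninterrupted activity stretches in a schedule. The feasible schedules and their costs may be arbitrary, and different for each employee.

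Set $W=\frac12\sum_i(\underline c_i+\overline c_i)$, $n=\min\{m,p\}$ and

$$
g(s)=\begin{cases}s,&0\le s\le r,\\ r\,(1+\ln(s/r)),&s\ge r.\end{cases}
$$

Unit penalties ($\underline c_i=\overline c_i=1$) give $W=m$. We prove the following.

1. Every instance satisfies $z_{IP}-z_{LP}\le\frac32W\sqrt{g(n)}$, and a deterministic rounding procedure achieves this bound (Theorem 1).
2. For all $m,p\ge2$ and $r\ge1$, some instance with unit penalties attains this bound up to an absolute constant (Theorem 2).
3. For every fixed $r\ge2$ and unit penalties, it is NP-hard to distinguish $z_{IP}=0$ from $z_{IP}=\Omega(m\sqrt{r\ln m})$ (Theorem 3).
4. Let $r\le n$ and $\Lambda=1+\lceil\log_2m\rceil$. With $O(p\Lambda\ln^{3/2}(2p\Lambda))$ exact pricing calls one obtains an integer solution and a feasible dual solution whose values differ by at most $\frac52W\sqrt{g(n)}$ in expectation (Corollary 2).

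The bounds scale with the penalties. They are therefore informative for soft coverage, and not when very large penalties simulate hard constraints.

Section 2 reviews related work and Section 3 fixes the notation. Section 4 presents the rounding procedure, Section 5 the worst-case instances and Section 6 the column generation method. Section 7 concludes.

## 2. Literature review

*Duality gaps and consecutive ones.* The Shapley–Folkman lemma bounds the gap independently of $p$ (Starr, 1969; Aubin & Ekeland, 1976). Here a basic solution has at most $n$ fractional blocks, and rounding them independently loses at most $W\sqrt n/2$. Without convexity constraints, columns with a single run give an integral relaxation (Veinott & Wagner, 1962). Bartholdi (1981) and Hochbaum & Levin (2006) study approximation for cyclic and multi-shift covering models, again without convexity constraints. Gérard et al. (2016) solve the personalized model computationally.

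*Discrepancy.* Rounding columns with few runs is closely related to the discrepancy of $k$ permutations of $n$ elements. Bohus (1990) proved the bound $O(k\log n)$ on the largest error, and Spencer et al. (2001) improved it to $O(\sqrt k\log n)$. Newman et al. (2012) gave the lower bound $\Omega(\log n)$ for three permutations. Franks (2021) gave $\Omega(\sqrt{\log n})$ for the root-mean-square error of six.

Our rounding combines the aggregation of rows used in these upper bounds with a trace argument of the kind used by Larsen (2019). Our instances build on tree and Haar matrices (Kunisky, 2023), on their Kronecker products with other matrices (Li & Nikolov, 2024), and on the hardness amplification of Charikar et al. (2011). We are not aware of earlier matching bounds, or of matching hardness, for (1)–(4).

*Pricing effort.* The heuristic of Pan et al. (2019) extends that of Boschetti et al. (2008). For additive accuracy $W$, the standard analysis of the subgradient method gives a number of calls per block that is polynomial in $p$. Cutting-plane methods, including that of Dong et al. (2022), give about $m$ calls per block when each block involves all rows. They reach much higher accuracy than we aim for. Our bound is polylogarithmic in both $m$ and $p$.

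*Random perturbations.* Rousseau et al. (2007) stabilize column generation by averaging dual solutions obtained from random right hand sides. Our analysis uses a perturbed potential, as in Kalai & Vempala (2005), and updates one block of a model at a time, as in Mairal (2015). Two tools come from differential privacy: noise on dyadic intervals (Dwork et al., 2010) and the change of variables for perturbed objectives (Chaudhuri et al., 2011).

## 3. Problem description

Let $w=(\underline c+\overline c)/2$ and $u^0=(\underline c-\overline c)/2$. For a given $x$, put $y=b-Ax$. The cheapest feasible $z,t$ cost $\sum_i(u^0_iy_i+w_i|y_i|)$. We subtract $a_j^\top u^0$ from each $c_j$ and drop the constant $b^\top u^0$, which changes no gap. Rows with $w_i=0$ can then be deleted without creating runs. Hence we assume $w>0$ and write

$$
\operatorname{cost}(x)=c^\top x+\|b-Ax\|_w,\qquad \|y\|_w=\sum_iw_i|y_i|,\qquad W=\sum_iw_i .
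$$

A *fractional solution* is a vector $x\ge0$ satisfying (3). Let $U=\{u:|u_i|\le w_i\text{ for all }i\}$. By duality, $z_{LP}=\max_{u\in U}L(u)$, where

$$
L(u)=b^\top u+\sum_{k=1}^p\min_{j\in N_k}(c_j-a_j^\top u). \tag{5}
$$

A *pricing call* receives $k$ and $u$, and returns a column attaining the $k$-th minimum together with its cost. Any $u\in U$, completed by the $p$ minima, is a feasible dual solution of value $L(u)$. Running times count arithmetic operations on real numbers.

## 4. A rounding procedure

The procedure preserves the total coverage in a family of windows of rows. As fewer variables remain fractional, it uses fewer and longer windows.

Throughout this section, $\kappa\in(0,1]$ is such that $\|a_j\|_w\le\kappa W$ for all $j$. The value $\kappa=1$ is always valid.

### 4.1. A direction of small error

For a fractional solution $x$, define

$$
d=|\operatorname{supp}x|-p,\qquad \Phi(x)=p-\sum_jx_j^2 .
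$$

A block with $s$ positive variables contributes at most $1-1/s\le(s-1)/2$ to $\Phi$. Hence $\Phi\le\min\{p,d/2\}$. Put $\|y\|^2=\sum_iw_iy_i^2$, and reserve $\|\cdot\|_2$ for the Euclidean norm.

**Lemma 1.** *If $d\ge1$, one can compute a vector $\delta$ with $\|\delta\|_2=1$, supported on $\operatorname{supp}x$ and summing to zero in each block, such that*

$$
\|A\delta\|^2\le\tfrac94W\min\{\kappa,\ r/\Phi(x)\}.
$$

*Proof.* Let $J$ be the set of positive variables in blocks that have at least two of them. Then $|J|\le2d$. The vectors supported on $J$ with zero block sums form a space $E_0$ of dimension $d$. For orthonormal vectors $\delta^l$ supported on $J$ and any linear map $M$ into a Hilbert space, Bessel's inequality gives

$$
\sum_l\|MA\delta^l\|^2\le\sum_{j\in J}\|Ma_j\|^2. \tag{6}
$$

Suppose first that $\kappa\Phi\le r$. Apply (6) to the identity and an orthonormal basis of $E_0$. Since $\|a_j\|^2\le\kappa W$, some basis vector has $\|A\delta\|^2\le2\kappa W$.

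Suppose now that $\kappa\Phi>r$, so that $d\ge3$. Regard a vector of $\mathbb R^m$ as a step function on $[0,W]$, where row $i$ occupies an interval of length $w_i$, in the order of the rows. Then $\|\cdot\|$ is the $L^2$ norm. Cut $[0,W]$ into $q=\lfloor d/2\rfloor$ equal windows, and let $P$ replace a function by its mean on each window.

A column is nonconstant on at most $2r$ windows, and its variance on each is at most $1/4$. Thus

$$
\|(I-P)a_j\|^2\le\frac{rW}{2q}.
$$

The space $\{\delta\in E_0:PA\delta=0\}$ has dimension at least $d-q$. Apply (6) to $M=I-P$ and an orthonormal basis of this space. Since $q(d-q)\ge2d^2/9$, some basis vector satisfies

$$
\|A\delta\|^2\le\frac{d\,rW}{q(d-q)}\le\frac{9rW}{2d}\le\frac{9rW}{4\Phi}.\qquad\square
$$

### 4.2. The bound on the gap

**Theorem 1.** *Suppose that every column has at most $r$ runs. From any fractional solution $x$ one can compute, deterministically and in time polynomial in $m$ and $|\operatorname{supp}x|$, an integer solution $X$ with*

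$$
\operatorname{cost}(X)\le\operatorname{cost}(x)+\tfrac32W\sqrt{g(\kappa n)}.
$$

*In particular, $z_{IP}-z_{LP}\le\frac32W\sqrt{g(n)}$.*

*Proof.* Let $x^0$ be a basic optimal solution of the relaxation restricted to $\operatorname{supp}x$. It has at most $m+p$ positive variables, so $d\le m$ and $\Phi(x^0)\le n$. Put $\lambda=1/(3\sqrt{g(\kappa n)})$ and

$$
\Pi(x)=c^\top x+\lambda\Big(\|A(x-x^0)\|^2+\tfrac94W\,g(\kappa\Phi(x))\Big).
$$

Starting from $x^0$, suppose that the current solution $x$ is not integer, and take $\delta$ from Lemma 1. We have $\Phi(x+s\delta)=\Phi(x)-2s\,x^\top\delta-s^2$. The function $g$ is concave, and $\kappa g'(\kappa\Phi)=\min\{\kappa,r/\Phi\}$. Bounding $g$ by its tangent gives, for a computable number $\beta$ and all feasible $s$,

$$
\Pi(x+s\delta)\le\Pi(x)+\beta s+\lambda s^2\Big(\|A\delta\|^2-\tfrac94W\min\{\kappa,r/\Phi(x)\}\Big)\le\Pi(x)+\beta s .
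$$

Choose the sign of $s$ so that $\beta s\le0$, and move until a variable becomes zero. This happens in either direction, because $\delta$ has entries of both signs. The step decreases $d$ and does not increase $\Pi$.

After at most $m$ steps we reach an integer solution $X$ with

$$
c^\top X+\lambda\|A(X-x^0)\|^2\le c^\top x^0+\tfrac94\lambda Wg(\kappa n).
$$

Since $\|y\|_w\le\lambda\|y\|^2+W/(4\lambda)$, the triangle inequality yields

$$
\operatorname{cost}(X)-\operatorname{cost}(x^0)\le\tfrac94\lambda Wg(\kappa n)+\frac W{4\lambda}=\tfrac32W\sqrt{g(\kappa n)}.\qquad\square
$$

When stretches have bounded length, the gap per row depends only on their number and length.

**Corollary 1.** *With unit penalties and at most $r$ runs per column, each of length at most $\ell$, we have $z_{IP}-z_{LP}\le\frac32m\sqrt{r(1+\ln\ell)}$.*

*Proof.* Take $\kappa=\min\{1,r\ell/m\}$, so that $\kappa n\le r\ell$. $\square$

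## 5. Worst-case instances

The source of the logarithm is already visible for $r=1$. Take $2^T$ periods. For each dyadic interval of length at least two, introduce an employee who works either its left half or its right half. The relaxation covers every period exactly $T/2$ times. In any integer solution, the coverage of a random period is a sum of $T$ independent fair coins, so it deviates by order $\sqrt T$.

We now amplify this example by a factor $\sqrt r$ and embed a satisfiability problem in it.

### 5.1. Amplification

A *pattern* consists of sites and agents. Each site $s$ has $B$ slots, and slot $(s,q)$ has a target $\beta(s,q)\ge0$. Each agent attends one or two fixed sites and has two options. An option occupies one slot at each site that the agent attends. The targets at $s$ sum to the number $D_s$ of agents attending $s$.

When every agent chooses an option, the *error* of a slot is its number of occupants minus its target. The errors at each site sum to zero. We only use patterns whose errors take at most 11 values, the nonzero ones having absolute value at least $1/2$. A pattern is *$\varepsilon$-frustrated* if every choice leaves a nonzero error in at least a fraction $\varepsilon$ of the slots.

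**Lemma 2.** *Let $Y\subset\mathbb R^\nu$ have at most $11^\nu$ elements. Put $\rho=1$ if $\nu=1$, and $\rho=100\nu$ otherwise. There is $H\in\{-1,1\}^{\rho\times\nu}$ such that, for every $y\in Y$, at least $\rho/16$ entries of $Hy$ have absolute value at least $\|y\|_2/2$.*

*Proof.* For $\nu=1$ take $H=(1)$. Otherwise choose independent uniform signs. An entry of $Hy$ has second moment $\|y\|_2^2$ and fourth moment at most $3\|y\|_2^4$. By the Paley–Zygmund inequality, it is large enough with probability at least $3/16$. By Hoeffding's inequality, the claim fails for a given $y$ with probability at most $\exp(-\rho/32)<11^{-\nu}$. A union bound concludes. $\square$

Given a pattern and integers $\nu,T\ge1$, let $Y$ consist of all $\nu$-tuples of possible errors, and take $H$ from Lemma 2. We define an instance $I(\nu,T)$ with zero column costs and unit penalties.

- The rows are the triples $(i,s,\pi)$, in lexicographic order, where $i\le\rho$, $s$ is a site and $\pi\in\{1,\dots,B\}^T$.
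- There is a block $(j,\omega,e)$ for each $j\le\nu$, each word $\omega$ of length $l-1\in\{0,\dots,T-1\}$ and each agent $e$. It has one column for each option of $e$.
- This column can cover $(i,s,\pi)$ only if $e$ attends $s$ and $\omega$ is a prefix of $\pi$. In that case, let $q$ be the slot that the option occupies at $s$. The row is covered if $H_{ij}=1$ and $\pi_l=q$, or if $H_{ij}=-1$ and $\pi_l\ne q$.
- The demand of $(i,s,\pi)$ is a sum over $l\le T$ and $j\le\nu$. The summand is $\beta(s,\pi_l)$ if $H_{ij}=1$, and $D_s-\beta(s,\pi_l)$ otherwise.

An integer solution $X$ makes one choice in the pattern for each pair $(j,\omega)$. Denote the resulting errors by $y_j(\omega;s,q)$. By construction,

$$
(AX-b)_{(i,s,\pi)}=\sum_{l=1}^T\sum_{j=1}^\nu H_{ij}\,y_j(\pi_1\cdots\pi_{l-1};s,\pi_l). \tag{7}
$$

We use the following inequality of Burkholder (1973). If $M_0=0,M_1,\dots,M_T$ is a real martingale and $\lambda>0$, then

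$$
\lambda\,\Pr\Big[\sum_l(M_l-M_{l-1})^2\ge\lambda^2\Big]\le3\,\mathbb E|M_T|. \tag{8}
$$

**Lemma 3.** *If the pattern is $\varepsilon$-frustrated, every integer solution of $I(\nu,T)$ costs at least $10^{-4}\varepsilon^2\sqrt{\nu T}$ times the number of rows.*

*Proof.* Choose a row uniformly. Reveal $(i,s)$ first, and then $\pi_1,\dots,\pi_T$. The partial sums of (7) over $l$ form a martingale, because the errors at each site sum to zero.

Fix $l$ and condition on $\omega=\pi_1\cdots\pi_{l-1}$. The slot $(s,\pi_l)$ is uniform. Hence the vector $y=(y_j(\omega;s,\pi_l))_j$ has at least $\varepsilon\nu$ nonzero entries in expectation. With probability at least $\varepsilon/2$ it has at least $\varepsilon\nu/2$ of them, and then $\|y\|_2^2\ge\varepsilon\nu/8$. The index $i$ is independent of $y$. By Lemma 2, the $l$-th squared increment is therefore at least $\varepsilon\nu/32$ with probability at least $\varepsilon/32$.

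It follows that, with probability at least $\varepsilon/64$, at least $\varepsilon T/64$ squared increments are this large. Applying (8) with $\lambda^2=\varepsilon^2\nu T/2048$ gives

$$
\mathbb E|M_T|\ge\frac{\varepsilon\lambda}{192}\ge10^{-4}\varepsilon^2\sqrt{\nu T}.\qquad\square
$$

### 5.2. Tightness of the gap

**Theorem 2.** *There is an absolute constant $C_1>0$ with the following property. For all $m,p\ge2$ and $r\ge1$, there is an instance with $m$ rows, $p$ blocks, at most $r$ runs per column, integer demands, zero column costs and unit penalties such that*

$$
z_{LP}=0,\qquad z_{IP}\ge C_1\,m\sqrt{g(n)}.
$$

*Proof.* It suffices to construct an instance with $m_0\le m$ rows, at most $p$ blocks, $z_{LP}=0$ and $z_{IP}=\Omega(m_0\sqrt{g(n)})$. We can then repeat each row $\lfloor m/m_0\rfloor$ times consecutively, and pad with empty rows and with blocks containing only the zero column.

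If $n<4$, take the blocks $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ with $b=(1,1)$. Then $z_{LP}=0$ and $z_{IP}=1$.

Let $n\ge4$. Use the pattern with one site, two slots of target $1/2$ and one agent who may occupy either slot. It is 1-frustrated. Put $\bar r=\min\{r,n\}$ and $\nu=\max\{1,\lfloor\bar r/400\rfloor\}$. Then $\nu\ge\bar r/800$ and $\nu\le\rho\le\min\{\bar r,n/4\}$. Let $T\ge2$ be the largest even integer with $\rho2^T\le n$.

The instance $I(\nu,T)$ has $\rho2^T\le m$ rows, $\nu(2^T-1)\le p$ blocks and at most $\rho\le r$ runs per column. Every demand equals the integer $\nu T/2$, and setting all variables to $1/2$ meets it exactly.

Finally, $2^{T+2}>n/\bar r$ implies $1+\ln(n/\bar r)\le3T$. Hence $\nu T\ge g(n)/2400$, and Lemma 3 concludes. $\square$

### 5.3. Hardness of improving the bound

**Theorem 3.** *There is an absolute constant $C_2>0$ such that, for every fixed $r\ge2$, it is NP-hard to distinguish*

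$$
z_{IP}=0\qquad\text{from}\qquad z_{IP}\ge C_2\,m\sqrt{r\ln m}.
$$

*This holds for instances with at most $r$ runs per column, two explicitly given columns per block, zero column costs and unit penalties.*

*Proof.* Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses (Feige, 1998).

From such a formula with $F$ clauses we build a pattern with $B=5$. It has one site for each variable and each clause, hence $8F/5$ sites and $8F$ slots. Each occurrence of a variable is an agent. It attends the sites of its variable and its clause, and its options are the two truth values.

- At a variable site all targets equal 1. The $q$-th occurrence occupies slot $q$ if it chooses true, and slot $q+1$ modulo 5 otherwise. The site has no error exactly when the five occurrences agree.
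- At a clause site the targets are $(3,2,0,0,0)$. An occurrence occupies slot 1 if its choice makes its literal true, and slot 2 otherwise. Two further agents attend only this site and choose freely between slots 1 and 2. They can remove all errors exactly when some literal is true.

If the formula is satisfiable, some choice has no error. By (7), every $I(\nu,T)$ then has $z_{IP}=0$.

In the other case, consider any choice. Give each variable whose site has no error the common value of its occurrences, and set the other variables arbitrarily. Every violated clause has an error at its own site or at the site of one of its variables. A site accounts for at most five clauses, so at least $\varepsilon_0F/5$ sites have an error. The pattern is thus $(\varepsilon_0/40)$-frustrated.

Take $\nu=\max\{1,\lfloor r/400\rfloor\}\ge r/800$. A column has at most 2 runs if $\nu=1$, and at most $4\rho\le r$ runs otherwise. Since $r$ is fixed, $H$ can be found by enumeration. With $T=\lceil\log_5(8\rho F/5)\rceil$, the instance has polynomial size and integer demands, and $m\le25^T$. Hence $\nu T=\Omega(r\ln m)$, and Lemma 3 concludes. $\square$

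Thus, for fixed $r\ge2$ and unless P = NP, no polynomial amount of cutting or branching improves the worst-case order $m\sqrt{r\ln m}$ of the error.

## 6. A column generation method based on perturbed demands

The method averages the dual solutions of the restricted master problem under random perturbations of the demand. It then prices a single block. The key fact is that a new column yields progress *linear* in its violation, up to losses whose sum over all blocks is controlled by the size of the perturbation.

### 6.1. Perturbation

We work under the following assumption.

**(F)** We know $\Gamma\ge1$ and a matrix $R$ with $m$ linearly independent rows, each of Euclidean norm at most $\Gamma$, such that every column has the form $a_j=Rs_j$ with $\|s_j\|_2\le1$.

Columns with at most $r$ runs satisfy (F) with $\Gamma=\Lambda\sqrt{2r}$, where $\Lambda=1+\lceil\log_2m\rceil$. Indeed, each row lies in $\Lambda$ dyadic intervals, and each column is a disjoint union of at most $2r\Lambda$ of them. We take for $R$ the incidence matrix of rows and dyadic intervals, multiplied by $\sqrt{2r\Lambda}$. The singletons ensure full row rank.

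Fix an accuracy parameter $\tau\in(0,1]$ and set

$$
\alpha=\frac{\tau}{\mathrm e\,p},\qquad t_1=\Big\lceil\frac{\ln(p/\tau)}\alpha\Big\rceil,\qquad t_2=\Big\lceil\frac1\alpha\Big\rceil,\qquad N=t_1+t_2+1,
$$

$$
\theta=\tau\sqrt{32\ln(N^2p/\tau)},\qquad S=\theta\,\Gamma W\ge5\tau W .
$$

Let $\xi$ be a centered Gaussian vector with covariance $\Sigma=\theta^2RR^\top$ and density $\varphi$. Then $\mathbb E\|\xi\|_w\le S$.

**Lemma 4.** *Given at most $N$ columns, let $\mathcal C$ be the convex hull of the vectors $\tau(a-a')$ over all pairs of them. There is a set $\Omega\subseteq\mathbb R^m$ with $\Pr[\xi\notin\Omega]\le\tau/p$ such that*

$$
\varphi(\xi)\le\mathrm e\,\varphi(\xi+y)\qquad\text{for all }\xi\in\Omega,\ y\in\mathcal C .
$$

*Proof.* By (F), every $y\in\mathcal C$ satisfies $y^\top\Sigma^{-1}y\le4\tau^2/\theta^2\le1$. Let $\Omega$ be the set on which $\xi^\top\Sigma^{-1}y\le1/2$ for all $y\in\mathcal C$. It suffices to check the at most $N^2$ generators of $\mathcal C$. By the Gaussian tail bound,

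$$
\Pr[\xi\notin\Omega]\le N^2\exp\big(-\theta^2/(32\tau^2)\big)=\tau/p .
$$

On $\Omega$ we have $\ln(\varphi(\xi)/\varphi(\xi+y))=\xi^\top\Sigma^{-1}y+\frac12y^\top\Sigma^{-1}y\le1$. $\square$

### 6.2. The progress made by one column

Consider a restricted master problem with nonempty pools $N'_k\subseteq N_k$, and define

$$
h_k(u)=\min_{j\in N'_k}(c_j-a_j^\top u),\qquad L'(u)=b^\top u+\sum_kh_k(u),\qquad V(\xi)=\max_{u\in U}\{L'(u)+\xi^\top u\}.
$$

Thus $V(\xi)$ is the value of the restricted master problem with demand $b+\xi$. The function $V$ is convex, and the maximizers form its subdifferential. Hence the maximizer $u(\xi)$ is unique almost surely. Put

$$
\Psi=\mathbb E\,V(\xi),\qquad \bar u=\mathbb E\,u(\xi),\qquad J_k=h_k(\bar u)-\mathbb E\,h_k(u(\xi))\ge0 .
$$

Jensen's inequality gives $L'(\bar u)\le V(0)\le\Psi$. Moreover, $\Psi=L'(\bar u)-\sum_kJ_k+\mathbb E\,\xi^\top u(\xi)$, and the last term is at most $S$. Therefore

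$$
z_{LP}\le V(0)\le\Psi\le L'(\bar u)+S\le V(0)+S,\qquad \sum_kJ_k\le S. \tag{9}
$$

**Lemma 5.** *Suppose that $N'_k$ has fewer than $N$ columns and contains a cheapest column of $N_k$. Let $j\in N_k$ and $\Delta=h_k(\bar u)-(c_j-a_j^\top\bar u)$. Adding $j$ to $N'_k$ decreases $\Psi$ by at least*

$$
\frac\tau{\mathrm e}\Big(\Delta-11J_k-\frac{11\tau W}p\Big).
$$

*Proof.* Write $\mu=\tau W/p$, and take $\Omega$ and $\mathcal C$ from Lemma 4 for the columns in $N'_k\cup\{j\}$. Let column $0\in N'_k$ attain $h_k(\bar u)$, and put

$$
\psi(u)=c_0-a_0^\top u-h_k(u).
$$

This function is convex and nonnegative, and $\mathbb E\,\psi(u(\xi))=J_k$. It vanishes at $\bar u$ and is 1-Lipschitz in the $\ell_1$ norm, so $\psi\le2W$ on $U$. Comparing $j$ with the cheapest column shows that $\Delta\le W$. Define

$$
V_\tau(\xi)=\max_{u\in U}\{L'(u)+\tau\psi(u)+\xi^\top u\},\qquad D=V_\tau-V\ge0 .
$$

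In primal terms, $D$ is the cost of fixing a fraction $\tau$ of block $k$ on column $0$. We first bound this cost, and then move the fixed fraction to column $j$.

*Fixing the fraction.* We claim that

$$
\mathbb E\,D(\xi)\le\tau(\mathrm eJ_k+2\mu). \tag{10}
$$

For $\eta>0$, replace each $h_l$ by the smooth concave function

$$
-\eta\ln\sum_{j'\in N'_l}\exp\big(-(c_{j'}-a_{j'}^\top u)/\eta\big)\le h_l(u).
$$

Call the resulting functions $L'_\eta$ and $\psi_\eta\ge0$. Put

$$
f=-L'_\eta+\eta\sum_i\big[(w_i+u_i)\ln(w_i+u_i)+(w_i-u_i)\ln(w_i-u_i)\big],\qquad f_\tau=f-\tau\psi_\eta .
$$

Since $\tau\le1$, we have $0\prec\nabla^2f_\tau\preceq\nabla^2f$ in the interior of $U$. Because of the logarithmic terms, $\xi^\top u-f(u)$ and $\xi^\top u-f_\tau(u)$ have unique interior maximizers, denoted by $u^\eta(\xi)$ and $u^\eta_\tau(\xi)$. Thus $\nabla f$ and $\nabla f_\tau$ are diffeomorphisms from the interior of $U$ onto $\mathbb R^m$, with these maximizers as inverses.

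The vector $\nabla\psi_\eta$ is a convex combination of pool columns minus $a_0$. Hence $\nabla f-\nabla f_\tau=\tau\nabla\psi_\eta\in\mathcal C$. A change of variables and Lemma 4 give

$$
\begin{aligned}
\mathbb E\big[\psi_\eta(u^\eta_\tau(\xi))\mathbf 1_\Omega(\xi)\big]
&=\int_{\nabla f_\tau(u)\in\Omega}\psi_\eta\,\varphi(\nabla f_\tau)\det\nabla^2f_\tau\,du\\
&\le\mathrm e\int_U\psi_\eta\,\varphi(\nabla f)\det\nabla^2f\,du
=\mathrm e\,\mathbb E\,\psi_\eta(u^\eta(\xi)).
\end{aligned}
$$

The two maximum values differ by at most $\tau\psi_\eta(u^\eta_\tau(\xi))$. Their expected difference is therefore at most

$$
\tau\Big(\mathrm e\,\mathbb E\,\psi_\eta(u^\eta(\xi))+\frac\tau p\max_U\psi_\eta\Big).
$$

As $\eta\to0$, the functions $f$, $f_\tau$ and $\psi_\eta$ converge uniformly on $U$. Hence the maximum values converge uniformly to $V$ and $V_\tau$, and $u^\eta(\xi)\to u(\xi)$ wherever $u(\xi)$ is unique. Bounded convergence proves (10).

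*Moving the fraction.* Let $V^{\rm new}\le V$ be the value function after adding $j$. Put

$$
y=\tau(a_j-a_0)\in\mathcal C,\qquad G(\xi)=V_\tau(\xi+y)-V_\tau(\xi)-\tau(c_j-c_0).
$$

The new function of block $k$ is at most

$$
(1-\tau)h_k(u)+\tau(c_j-a_j^\top u)=h_k(u)+\tau\psi(u)+\tau(c_j-c_0)-y^\top u .
$$

Hence $V^{\rm new}(\xi)\le V_\tau(\xi-y)+\tau(c_j-c_0)$. With $G^+=\max\{G,0\}$, the two upper bounds on $V^{\rm new}$ give

$$
V(\xi)-V^{\rm new}(\xi)\ge G^+(\xi-y)-D(\xi). \tag{11}
$$

By Lemma 4,

$$
\mathbb E\,G^+(\xi-y)=\int G^+(\xi)\varphi(\xi+y)\,d\xi\ge\mathrm e^{-1}\,\mathbb E[G(\xi)\mathbf 1_\Omega(\xi)].
$$

Next, $V_\tau(\xi+y)\ge V(\xi+y)\ge V(\xi)+y^\top u(\xi)$ and $y^\top\bar u-\tau(c_j-c_0)=\tau\Delta$. It follows that

$$
G(\xi)\ge\tau\Delta+y^\top(u(\xi)-\bar u)-D(\xi).
$$

The sum of the first two terms has mean $\tau\Delta$ and never exceeds $3\tau W$. Thus $\mathbb E[G\mathbf 1_\Omega]\ge\tau\Delta-3\tau\mu-\mathbb ED$. By (10) and (11), $\Psi$ decreases by at least

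$$
\frac{\tau\Delta-3\tau\mu-(1+\mathrm e)\mathbb ED}{\mathrm e}\ge\frac\tau{\mathrm e}\big(\Delta-\mathrm e(1+\mathrm e)J_k-(5+2\mathrm e)\mu\big).
$$

Both $\mathrm e(1+\mathrm e)$ and $5+2\mathrm e$ are smaller than 11. $\square$

### 6.3. The method

**Step 1.** *Initialization.* Price every block at $u=0$, and let the returned column form its pool.

**Step 2.** *Column generation.* For $t=0,\dots,t_1+t_2-1$, perform the following steps.

- **Step 2a.** Draw $\lceil(p/\tau)^2\rceil$ independent copies of $\xi$. For each, solve the restricted master problem with demand $b+\xi$. Let $u_t$ be the average of the optimal dual vectors.
- **Step 2b.** Choose a block uniformly at random, price it at $u_t$, and add the returned column to its pool.

**Step 3.** *Output.* Return an optimal solution $x$ of the final restricted master problem with demand $b$. Return also the average $u$ of the last $t_2$ vectors $u_t$, and price all blocks at $u$ to evaluate $L(u)$.

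**Theorem 4.** *Under (F), and for every $\tau\in(0,1]$, the method makes $O\big(\frac p\tau\ln\frac{2p}\tau\big)$ pricing calls and solves a number of restricted master problems polynomial in $p/\tau$. Its output satisfies $u\in U$ and*

$$
\mathbb E[\operatorname{cost}(x)-L(u)]\le31S=O\Big(\tau\,\Gamma W\sqrt{\ln(2p/\tau)}\Big).
$$

*Proof.* Only the error bound needs an argument. Let $\Psi_t$ be the potential before iteration $t$, and condition on the pools at that time. The sample size gives $\mathbb E\|u_t-\bar u\|_1\le\tau W/p$.

A column that is optimal at $u_t$ is within $\|u_t-\bar u\|_1$ of optimal at $\bar u$. Hence the column added in Step 2b satisfies

$$
p\,\mathbb E\Delta\ge L'(\bar u)-L(\bar u)-\tau W .
$$

Since $\mathbb Eu_t=\bar u$ and each minimum in (5) is 1-Lipschitz in the $\ell_1$ norm, we also have $L(\bar u)\le\mathbb EL(u_t)+\tau W$.

Combine these two inequalities with Lemma 5 and (9), and use $12S+13\tau W\le15S$. After removing the conditioning, we obtain

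$$
\mathbb E[\Psi_t-\Psi_{t+1}]\ge\alpha\,\mathbb E[\Psi_t-L(u_t)-15S]. \tag{12}
$$

As $L(u_t)\le z_{LP}$, the numbers $E_t=\mathbb E\Psi_t-z_{LP}-15S$ satisfy $E_{t+1}\le(1-\alpha)E_t$. The initial solution minimizes $c^\top x$, and its penalty exceeds that of any fractional solution by at most $pW$. By (9), $E_0\le pW$. Therefore $E_{t_1}\le\tau W$ and $\mathbb E\Psi_{t_1}-z_{LP}\le16S$.

Now sum (12) over the last $t_2$ iterations. Since $\Psi_t\ge z_{LP}$ and $\alpha t_2\ge1$,

$$
\frac1{t_2}\sum_{t=t_1}^{t_1+t_2-1}\mathbb E[\Psi_t-L(u_t)]\le15S+16S .
$$

Finally, $\operatorname{cost}(x)\le\Psi_t$ for every $t$, and $L$ is concave. $\square$

**Corollary 2.** *Suppose that every column has at most $r$ runs, where $r\le\min\{m,p\}$. With $O(p\Lambda\ln^{3/2}(2p\Lambda))$ pricing calls and polynomially many linear programs of polynomial size, a randomized algorithm finds an integer solution $X$ and a vector $u\in U$ such that*

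$$
L(u)\le z_{LP}\le z_{IP}\le\operatorname{cost}(X),\qquad \mathbb E[\operatorname{cost}(X)-L(u)]\le\tfrac52W\sqrt{g(n)} .
$$

*Proof.* Apply Theorem 4 with $\Gamma=\Lambda\sqrt{2r}$ and $\tau=C_3/(\Lambda\sqrt{\ln(2p\Lambda)})$. For a sufficiently small absolute constant $C_3>0$, we have $31S\le W\sqrt r\le W\sqrt{g(n)}$. Then round $x$ by Theorem 1. $\square$

## 7. Conclusions

For columns with at most $r$ runs, unit penalties and $m,p\ge2$, the worst-case additive gap of the column generation bound has order $m\sqrt{g(\min\{m,p\})}$. For fixed $r\ge2$, improving the order $m\sqrt{r\ln m}$ is NP-hard. For $r\le\min\{m,p\}$, polylogarithmically many pricing calls per block suffice to reach the worst-case accuracy in expectation, with a dual certificate.

These are worst-case results. We have not optimized the constants or tested the method, which saves pricing calls at the cost of many restricted master solves. Two questions remain open here. The first is whether Theorem 3 extends to single shifts, that is, to $r=1$. The second is the exact joint dependence on $r$ and $m$ when the largest coverage error replaces the total error.
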